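# The Price of Bounded Debt in Constrained Markov Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A time-average constraint tolerates arbitrarily long stretches of violation. We ask what an agent in a constrained Markov game loses if the violation over every time window, which we call debt, may never exceed $K$. The Lagrangian method of Das, Paternain, Chamon and Eksin makes the multiplier proportional to the debt, so its error bound is of order $1/K$. We determine the optimal trade-off in recurrent, nondegenerate games with a safe action, for any number of agents and constraints. The loss is $\Theta(K^{-p/(p-1)})$, where $p$ is the order of growth of the lower envelope of the agent's generalized duals at its minimizers. It is exponentially small when $p=1$. Every rational rate exponent of at least one occurs, although the loss is $O(K^{-2})$ for almost every constraint threshold. For two agents and one constraint, we also find the exact constant when optimal play is unique. The rates carry over to Nash equilibria.

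## 1 Introduction

Picture two hunters who choose each morning between a meadow and a forest. If both go to the meadow, the first loses her catch. If both enter the forest, they disturb the herd, which the warden permits on only a fixed fraction of days. A purely long-run rule would let them disturb the herd for a year and make up for it later. A sensible warden keeps a tally of excess disturbances and never lets it exceed some number $K$.

The cap has a strategic cost. As the tally rises, the first hunter must avoid the forest. This makes her predictable, and her rival can profit. How much does she lose, and how should she respond to the tally?

The question arises directly from the Lagrangian method of [1]. With epochs of length one, its multiplier is the step size $\eta$ times the tally. Its error bound is of order $\eta$, and a multiplier of order one requires a tally of order $1/\eta$. We show that the right exchange rate between reward and violation is usually much better, and that the *generalized dual* of [1] determines it.

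### 1.1 Related Works

Altman and Shwartz [2] established the existence of equilibria in constrained Markov games. Shimkin [3] treated zero-sum games with average constraints, and our formula for the uncapped value is of the type found there. The method of [1] extends the state augmentation of [4] to games. McMahan [5] computes equilibria under hard cumulative constraints on a finite horizon. These works do not give the rate at which capped games approach their time-average idealization.

The closest results concern a single controller of queues. Berry and Gallager [6] proved a square-root law between backlog and cost. Neely [7] extended it to several queues, and obtained logarithmic backlog for piecewise linear costs. Huang and Neely [8] tied these two regimes, up to logarithms, to smooth and polyhedral duals. Ata, Harrison and Shepp [9] solved a Brownian buffer problem through an integral like the one in our Theorem 2. Those models have no opponent, and their duals are convex.

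Our algorithm combines nonlinear maps from queues to prices, as in [10], with Polyak's choice of a step proportional to the optimality gap [11]. We also use the optimality equation of Hoffman and Karp [12] and the perturbation argument of Mills [13]. Puiseux series entered stochastic games with Bewley and Kohlberg [14], and generic quadratic growth is a known principle in optimization [15].

### 1.2 Our Contributions

We give matching bounds on the price of a cap for each individual game (Theorem 1), an exact asymptotic formula (Theorem 2), and the full list of possible exponents (Theorem 3). Exponents other than one are caused by simultaneous moves: they do not occur in finite MDPs or turn-based games.

The main difficulty is the lower bound. The relevant dual need be neither convex nor smooth, and its near-minimizers may lie along a curved valley. We construct a policy for the opponents that moves along this valley as the debt changes.

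*Notation:* $\|\cdot\|$ is the Euclidean norm, and $[\cdot]_+$ is the coordinatewise positive part. The letter $C$ denotes positive constants that depend only on the game and may change between occurrences.

## 2 Constrained Markov games with bounded debt

### 2.1 Game definition

The game $\mathcal G$ has $N$ agents, finite state and joint action sets $\mathcal S$ and $\mathcal A=\prod_i\mathcal A_i$, a kernel $P$ and rewards $r_i$. It has shared costs $c:\mathcal S\times\mathcal A\to\mathbb R^m$ and thresholds $b\in\mathbb R^m$. Put $g=c-b$, and let $|r_i|\le R$ and $|g_j|\le B$.

The initial state is fixed. Agents randomize independently. Their policies may depend on past states and actions, so that they can react to the tally.

### 2.2 Value functions and constraints

The value of a joint policy $\pi$ is $V_i(\pi)=\liminf_T\frac1T\mathbb E_\pi\sum_{t<T}r_i(s^t,a^t)$. The policy is *feasible* if $\liminf_T\frac1T\mathbb E_\pi\sum_{t<T}g_j(s^t,a^t)\ge0$ for all $j$. The *debt* is

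$$Q^0=0,\qquad Q^{t+1}=[Q^t-g(s^t,a^t)]_+ .$$

Thus $Q_j^t$ is the largest total violation of constraint $j$ over a window ending at time $t$. A policy is *$K$-feasible* if $\|Q^t\|_\infty\le K$ for all $t$ almost surely. This implies feasibility. We write $\mathcal G_K$ for the game with this stronger requirement.

### 2.3 Solution concept

An $\epsilon$-NE of $\mathcal G$ is a feasible policy from which no agent gains more than $\epsilon$ by a feasible deviation. For $\mathcal G_K$, read "$K$-feasible" in both places.

**Definition 1.** The *reservation value* of agent $i$ is

$$v_i(K)=\inf_{\pi_{-i}}\sup\{V_i(\pi_i,\pi_{-i}):(\pi_i,\pi_{-i})\text{ is }K\text{-feasible}\}.$$

We define $v_i(\infty)$ in the same way using feasibility. The *price of the cap* is $v_i(\infty)-v_i(K)$.

## 3 The Lagrangian Method with a Nonlinear Multiplier

### 3.1 Algorithmic framework

Fix an agent $i$ and write $r=r_i$.

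**Assumption 1 (Recurrence).** Some state $s^\circ$ is reached in expected time at most $\tau$ from every state, under every stationary joint policy $\mathcal S\to\Delta(\mathcal A)$.

**Assumption 2 (Safe action).** There is $\gamma>0$ such that, in every state, agent $i$ has an action ensuring $g_j\ge\gamma$ for all $j$, whatever the others do.

For $F:\mathcal A\to\mathbb R$, let $\operatorname{val}F=\min_y\max_{a_i}F(a_i,y)$, where $y$ ranges over independent mixed actions of the others. Write $Ph(s,a)=\sum_{s'}P(s'|s,a)h(s')$. By Lemma 1 below, each $f:\mathcal S\times\mathcal A\to\mathbb R$ determines a unique pair $(\rho_f,h_f)$ with

$$\rho_f+h_f(s)=\operatorname{val}\,[f(s,\cdot)+Ph_f(s,\cdot)],\qquad h_f(s^\circ)=0.\tag{1}$$

**Definition 2.** For $\lambda\in\mathbb R^m_+$, let $(D(\lambda),h_\lambda)$ solve (1) for $f=r+\lambda\cdot g$. We call $D$ the *lower dual*.

The generalized dual $d_i(\lambda,\pi_{-i})$ of [1] is agent $i$'s best value against $\pi_{-i}$ in the Lagrangian game. Summing (1) along the play shows that $D(\lambda)$ is its minimum over stationary product policies $\pi_{-i}$. The safe action therefore gives

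$$D(\lambda)\ge\gamma\|\lambda\|_1-R.\tag{2}$$

Hence $D$ attains its minimum $v\le R$ on a compact set $M$. With $\Lambda=(2R+1)/\gamma$, we have $D(\lambda)-v\ge1$ whenever $\|\lambda\|_1\ge\Lambda$.

Let $C_0=(5+6\tau)B^2$ and $\kappa=1/(mC_0)$. For a target loss $\epsilon\in(0,1]$, define

$$\omega_j(x)=\min\{D(\lambda)-v:\lambda\ge0,\ \lambda_j=x\},\qquad\theta_j(x)=\kappa\min\{\epsilon+\omega_j(x),1\}.\tag{3}$$

The multiplier attached to a debt $q$ is $\varphi(q)=(\varphi_j(q_j))_j$, where

$$\varphi_j'=\theta_j(\varphi_j),\qquad\varphi_j(0)=0.\tag{4}$$

The choice $\theta_j\equiv\eta$ would give the dual descent of [1]. Coordinate $j$ reaches $\Lambda$ at the debt $K_j=\int_0^\Lambda dx/\theta_j(x)$. We write $\hat q_j=[q_j-K_j]_+$.

**Algorithm 1.** At each time $t$, agent $i$ proceeds as follows, with the constant $H$ from Lemma 3.

1. Set $\lambda=\varphi(Q^t)$.
2. If $\frac\kappa2\|\hat Q^t\|^2\ge H+h_\lambda(s^t)$, play the safe action.
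3. Otherwise, best respond to the others' mixed action in the one-shot game $(r+\lambda\cdot g+Ph_\lambda)(s^t,\cdot)$.

When $N=2$, step 3 uses a maximin mixed action instead. The algorithm then needs no knowledge of the opponent's policy.

### 3.2 Main results and implications

**Definition 3 (Growth exponent).** If $M$ is infinite, let $p=\infty$. Otherwise, define $p$ by

$$\min\{D(\lambda)-v:\lambda\ge0,\ \operatorname{dist}(\lambda,M)=x\}=\Theta(x^p)\qquad(x\downarrow0).$$

Section 4.1 shows that a finite $p$ is well defined, rational and at least one. For $p>1$ put $\alpha=p/(p-1)$, with $\alpha=1$ when $p=\infty$.

**Assumption 3 (Nondegeneracy).** There are no vector $u\ne0$ and deterministic stationary joint policy for which the sums $\sum_{t<T}u\cdot g(s^t,a^t)$, started at $s^\circ$, almost surely stay in a fixed bounded interval.

For $m=1$ this excludes only finitely many thresholds. For any $m$, it holds if the costs have nonsingular asymptotic covariance under each such policy.

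**Theorem 1.** *Under Assumptions 1 and 2, $v_i(\infty)=v$, and the following hold as $K\to\infty$.*

*(a) Algorithm 1 achieves $v-v_i(K)=O(e^{-K/C})$ if $p=1$, and $v-v_i(K)=O(K^{-\alpha})$ if $p>1$.*

*(b) If $p>1$ and Assumption 3 holds, then $v-v_i(K)=\Theta(K^{-\alpha})$.*

Let $K(\epsilon)=\inf\{K:v_i(K)\ge v-\epsilon\}$.

**Theorem 2.** *Let Assumptions 1 and 2 hold with $N=2$, $m=1$ and $M=\{\lambda^\star\}$, where $\lambda^\star>0$. Suppose that at $\lambda^\star$ each matrix game in (1) has a unique pair of optimal mixed actions, and let $\pi^\star$ be the stationary policy they form. Suppose also that $\sigma^2=\lim_T\frac1T\operatorname{Var}_{\pi^\star}\sum_{t<T}g(s^t,a^t)$ is positive. Then*

$$K(\epsilon)\sim\frac{\sigma^2}{2}\int_0^\Lambda\frac{d\lambda}{\epsilon+D(\lambda)-v}\qquad(\epsilon\downarrow0).$$

*In particular, if $D''(\lambda^\star)$ exists and is positive, then, with $\pi=3.14\ldots$,*

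$$v-v_i(K)\sim\frac{\pi^2\sigma^4}{2D''(\lambda^\star)K^2}.$$

**Theorem 3.** *Consider games satisfying Assumptions 1 and 2.*

*(a) For any $(r,c,P)$, almost every threshold $b$ compatible with Assumption 2 has $p\le2$. The price is then $O(K^{-2})$.*

*(b) If at most one agent has a choice in each state, then $p\in\{1,\infty\}$.*

*(c) For every rational $\alpha\ge1$, some game with one constraint has price $\Theta(K^{-\alpha})$.*

Call $\pi_i$ *$K$-safe* if $(\pi_i,\pi_{-i})$ is $K$-feasible for every $\pi_{-i}$.

**Corollary 1.** *Let $K$ be large.*

*(a) In a two-agent zero-sum game, let the hypotheses of Theorem 1(b) hold for agent 1. The infimum of those $\epsilon$ for which $\mathcal G$ has an $\epsilon$-NE with $K$-safe $\pi_1$ is $\Theta(K^{-\alpha})$.*

*(b) In a general-sum game, let these hypotheses hold for every agent, with exponents $\alpha_i$. Every NE of $\mathcal G_K$ pays agent $i$ at least $v_i(\infty)-CK^{-\alpha_i}$. Conversely, take a deterministic $K$-feasible policy whose average rewards converge almost surely to constants $z_i\ge v_i(\infty)-K^{-\alpha_i}/C$. Its play is that of an exact NE of $\mathcal G_K$.*

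**Remark 1.** Assumption 3 cannot be dropped. An agent choosing between $(r,g)=(0,0)$ and $(-1,1)$ has $p=\infty$ and pays no price. We claim no lower bound for $p=1$, where the price can also vanish.

## 4 Analysis of the Method

For a potential $W(s,q)$, define the net reward

$$\Delta_W(s,q,a)=r(s,a)+W(s,q)-\sum_{s'}P(s'|s,a)\,W(s',[q-g(s,a)]_+).$$

If $W$ stays bounded along the play, the expected sums of $r$ and of $\Delta_W$ differ by a bounded amount. Each bound below comes from a choice of $W$.

### 4.1 Regularity of the lower dual

We use three standard facts of real algebraic geometry (see [16]).

- First-order definitions over the reals preserve semialgebraicity.
- A semialgebraic family of nonempty sets has a semialgebraic selection.
- A semialgebraic function on $(0,x_0)$ is given near $0$ by a convergent Puiseux series.

**Lemma 1.** *Equation (1) has a unique solution. It is semialgebraic in $f$, and*

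$$|\rho_f-\rho_{f'}|\le\|f-f'\|_\infty,\qquad\|h_f-h_{f'}\|_\infty\le2\tau\|f-f'\|_\infty .$$

*Proof.* The number $\operatorname{val}F-\operatorname{val}F'$ lies between the extreme values of $F-F'$. It is therefore the mean of $F-F'$ under some distribution on $\mathcal A$.

Subtracting two copies of (1) then shows that $(\rho_f-\rho_{f'},h_f-h_{f'})$ solves Poisson's equation for the reward $f-f'$ under some stationary joint policy $z$. Averaging under the stationary distribution gives the first bound. Summing until $s^\circ$ is reached gives the second. Uniqueness follows.

For existence, solve $u=\operatorname{val}[f+\beta Pu]$ by contraction for $\beta<1$. Taking $F'=0$ above shows that $u$ is the discounted value of a stationary joint policy. Hence $|u(s)-u(s^\circ)|\le2\tau\|f\|_\infty$. Any limit point of $((1-\beta)u(s^\circ),u-u(s^\circ))$ as $\beta\uparrow1$ solves (1). Finally, (1) is a first-order definition of its solution. ∎

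When $M$ is finite, the function in Definition 3 is thus semialgebraic, positive and $O(x)$. Its leading Puiseux exponent is $p$.

### 4.2 Reward guarantees

Let $\Phi(q)=\sum_j\int_0^{q_j}\varphi_j$.

**Lemma 2.** *Let the $\theta_j$ in (4) be any positive $(1/B)$-Lipschitz functions. Let $W(s,q)=\Phi(q)-h_{\varphi(q)}(s)$ and $\lambda=\varphi(q)$. Then*

$$\Delta_W(s,q,a)\ge(r+\lambda\cdot g+Ph_\lambda)(s,a)-h_\lambda(s)-C_0\sum_j\theta_j(\lambda_j).$$

*Proof.* Put $q'=[q-g]_+$ and $\vartheta=\sum_j\theta_j(\lambda_j)$. By (4), $\log\varphi_j'$ is $(1/B)$-Lipschitz. So $\varphi_j'\le3\theta_j(\lambda_j)$ within distance $B$ of $q_j$, and

$$\Phi(q')-\Phi(q)\le\lambda\cdot(q'-q)+\tfrac32B^2\vartheta,\qquad\|\varphi(q')-\lambda\|_1\le3B\vartheta .$$

The projection adds at most $B$ to coordinate $j$. It does so only if $q_j<B$, in which case $\lambda_j\le3B\theta_j(\lambda_j)$. Thus $\Phi(q')-\Phi(q)\le-\lambda\cdot g+5B^2\vartheta$. By Lemma 1, $\|h_{\varphi(q')}-h_\lambda\|_\infty\le6\tau B^2\vartheta$. Adding the two errors proves the claim. ∎

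The functions (3) are $\kappa B$-Lipschitz, and $\kappa B\le1/B$. Also $\omega_j(\lambda_j)\le D(\lambda)-v$. Step 3 of Algorithm 1 therefore secures the conditional expectation

$$\mathbb E\,\Delta_W\ge D(\lambda)-\min\{\epsilon+D(\lambda)-v,\,1\}\ge v-\epsilon.\tag{5}$$

### 4.3 Feasibility guarantees

The next lemma shows that the safe action enforces a hard cap at no further loss.

**Lemma 3.** *Let $\kappa>0$ be a constant, and let $\varphi$ solve (4) with $\theta_j=\kappa$ on $[\Lambda,\infty)$. Let $W(s,q)=\Phi(q)-\psi(s,q)$, where $|\psi|\le C(1+\|\varphi(q)\|_1)$. If $\operatorname{val}\Delta_W(s,q,\cdot)\ge v-\epsilon$ everywhere, then $K(\epsilon)\le\max_jK_j+C$.*

*Proof.* For $q_j\ge K_j$ we have $\varphi_j(q_j)=\Lambda+\kappa\hat q_j$. Hence $|\psi|\le C(1+\|\hat q\|)$, and the function

$$W^\dagger(q)=H+\Phi(q)-\tfrac\kappa2\|\hat q\|^2$$

has partial derivatives $\min\{\varphi_j(q_j),\Lambda\}$. We have $W-W^\dagger=\frac\kappa2\|\hat q\|^2-\psi-H$. We can therefore fix $H$ so that $W<W^\dagger$ when $\|\hat q\|_\infty\le B$. We then fix $C_1$ so that $W\ge W^\dagger$ when $\|\hat q\|_\infty\ge C_1$. Neither constant depends on $\epsilon$.

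When $W<W^\dagger$, play a reply that secures $\mathbb E\Delta_W\ge v-\epsilon$. When $W\ge W^\dagger$, play the safe action. In the second case no debt increases, and some $q_j>K_j+B$ decreases by an amount in $[\gamma,B]$. So $\Delta_{W^\dagger}\ge\gamma\Lambda-R\ge v$.

In both cases $\overline W=\min\{W,W^\dagger\}$ satisfies $\mathbb E\Delta_{\overline W}\ge v-\epsilon$. Debts increase only while $\|\hat q\|_\infty<C_1$, so $Q_j^t\le K_j+C_1+B$ always. Thus $\overline W$ stays bounded, and the average reward is at least $v-\epsilon$. ∎

*Proof of Theorem 1(a).* By (5) and Lemma 3,

$$K(\epsilon)\le C+C\max_j\int_0^\Lambda\frac{dx}{\epsilon+\omega_j(x)}.$$

The integral is always $O(1/\epsilon)$. If $p<\infty$, then $\omega_j(x)\ge\operatorname{dist}(x,M_j)^p/C$ on $[0,\Lambda]$, where $M_j$ is the finite set of $j$-th coordinates of $M$. The integral is then $O(\epsilon^{1/p-1})$ for $p>1$, and $O(\log(1/\epsilon))$ for $p=1$. Inverting gives the stated rates, and shows that $v_i(\infty)\ge v$.

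Conversely, let the others always play the minimizers in (1) at some $\lambda^\star\in M$. Then $\mathbb E\sum_{t<T}(r+\lambda^\star\cdot g)\le Tv+C$. Every feasible reply has average reward at most $v$, even in the limit superior. ∎

**Remark 2.** Suppose only the Slater condition of [1] holds in place of Assumption 2. By compactness, (2) still holds for some $\gamma>0$. Omit step 2 of the algorithm. Since $W$ is bounded below, summing (5) gives average reward at least $v-\epsilon$. It also gives $\mathbb E\|Q^T\|^2=O(T)$, hence feasibility. Together with (2), it bounds the long-run mean of $\|\lambda\|_1$ by $\Lambda$. As $Q_j\le K_j+\lambda_j/\kappa$, the same upper bounds hold for the *mean* debt.

### 4.4 Optimality of the rate

Theorem 1(b) follows from part (a) and the next proposition.

**Proposition 1.** *Let $p>1$, let Assumption 3 hold, and let $K$ be large. The other agents have a product policy, depending only on $(s^t,Q^t)$, with the following property. From any state and any debt in $[0,K]^m$, every reply that respects the cap satisfies*

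$$\mathbb E\sum_{t<T}r(s^t,a^t)\le T\,(v-K^{-\alpha}/C)+C_K,$$

*where $C_K$ depends only on $K$ and the game.*

*Proof.* **Step 1: the valley.** There are $\lambda^\star\in M$ and a semialgebraic curve $\xi:(0,x_0)\to\mathbb R_+^m$ with

$$\|\xi(x)-\lambda^\star\|=x,\qquad D(\xi(x))\le v+Cx^p .$$

For finite $p$, select minimizers in Definition 3; their nearest point in $M$ is constant for small $x$. For $p=\infty$, the infinite semialgebraic set $M$ has a connected component with more than one point. Select $\xi$ within it, and read $x^p$ as $0$.

By Lemma 1, the map $x\mapsto(\xi(x)-\lambda^\star,\,h_{\xi(x)}-h_{\lambda^\star})$ is semialgebraic and $O(x)$. Its Puiseux exponents are therefore at least one. So it is smooth for small $x>0$, its first derivative tends to a limit $(u,w)$ with $\|u\|=1$, and its second derivative is $o(1/x)$.

**Step 2: unavoidable fluctuation.** Put $Z_0=u\cdot g(s,a)+w(s')-w(s)$. Consider the MDP that controls the joint action and minimizes the average of $Z_0^2$. Its optimality equation has a solution, by Lemma 1 with $\min$ in place of $\operatorname{val}$. Its optimal cost $\nu$ is attained by a deterministic stationary policy.

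If $\nu=0$, then $Z_0$ vanishes on every transition within that policy's recurrent class, which contains $s^\circ$. The sums of $u\cdot g$ then telescope, contradicting Assumption 3. Hence $\nu>0$, and every policy satisfies

$$\mathbb E\sum_{t<T}Z_0^2\ge\nu T-C.\tag{6}$$

**Step 3: the opponents' policy.** Let $\ell\le\ell_0$ and $K\ge K_0$, where $\ell_0$ is a small constant and $K_0$ a large one. Put $A=6\sqrt m\,K/\ell$. For $q\in\mathbb R^m$, define

$$F(x;s,q)=\xi(x)\cdot q-h_{\xi(x)}(s)-\tfrac A2(x-2\ell)^2,\qquad W(s,q)=\max_{\ell\le x\le3\ell}F(x;s,q).$$

Since $\xi\ge0$, the potential $W$ is nondecreasing in $q$.

Fix $q\in[0,K]^m$. By Step 1, the first two terms of $F$ have $x$-derivative at most $3\sqrt mK=A\ell/2$ in absolute value. A maximizer $x^\star$ therefore satisfies $|x^\star-2\ell|\le\ell/2$ and $\partial_xF(x^\star;s,q)=0$. At $(s,q)$, the others play a minimizer in (1) for the multiplier $\lambda=\xi(x^\star)$.

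**Step 4: the loss.** After a transition $(s,a,s')$, we have $\partial_xF(x^\star;s',q-g)=-Z$, where

$$Z=\frac{d}{dx}\Big[\xi(x)\cdot g(s,a)+h_{\xi(x)}(s')-h_{\xi(x)}(s)\Big]_{x=x^\star}.$$

By Step 1, $Z$ is bounded, and $Z^2\ge Z_0^2-\nu/2$ if $\ell_0$ is small. The bound $o(1/x)$ on second derivatives gives $\partial_x^2F(\cdot\,;s',q-g)\ge-2A$ on $[\ell,3\ell]$.

The point $x^\star-Z/(2A)$ lies in this interval. Evaluating $F$ there, we obtain

$$W(s',[q-g]_+)\ge F(x^\star;s',q-g)+\frac{Z^2}{4A}=W(s,q)-\lambda\cdot g-h_\lambda(s')+h_\lambda(s)+\frac{Z^2}{4A}.$$

By (1), every action of agent $i$ thus yields $\mathbb E\Delta_W\le D(\lambda)-\mathbb EZ^2/(4A)$. Summing over time and using (6),

$$\mathbb E\sum_{t<T}r\le T\Big(v+C(3\ell)^p-\frac{\nu\ell}{48\sqrt m\,K}\Big)+O(1),$$

where the last term does not depend on $T$, the reply or the starting point. For finite $p$, take $\ell$ to be a sufficiently small multiple of $K^{-1/(p-1)}$. For $p=\infty$, take $\ell=\ell_0$. ∎

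### 4.5 The exact constant

*Proof of Theorem 2.* Let $I(\epsilon)$ denote the integral in the statement. It tends to infinity because $D$ is Lipschitz.

**Step 1: differentiability.** Let $(x,y)$ and $(x',y')$ be optimal pairs for matrix games $F$ and $F'$. Then

$$(F-F')(x',y)\le\operatorname{val}F-\operatorname{val}F'\le(F-F')(x,y').$$

By uniqueness of the optimal pairs, the policy $z$ in Lemma 1 can therefore be chosen to tend to $\pi^\star$ as $f,f'\to r+\lambda^\star g$. Let $\mathcal L$ be the linear operator that solves Poisson's equation under $\pi^\star$. Such solutions are continuous in the policy, so

$$(\rho_f-\rho_{f'},\,h_f-h_{f'})=\mathcal L(f-f')+o(\|f-f'\|_\infty).\tag{7}$$

Since $\lambda^\star$ is an interior minimizer, $\mathcal Lg=(0,w)$ for some $w$. Under $\pi^\star$, the variables $g+w(s')-w(s)$ are martingale differences. Taking expectations in the stationary regime,

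$$\sigma^2=\mathbb E(g+w(s'))^2-\mathbb Ew(s)^2=2\,\mathbb E\zeta,\qquad\text{where }\zeta=\tfrac12g^2+g\,Pw.$$

**Step 2: a second-order potential.** Let $J_\delta=[\lambda^\star-\delta,\lambda^\star+\delta]$. In this step, $o(\cdot)$ refers to $\delta\to0$, uniformly in $\epsilon\le\delta^2$.

Let $\theta=\chi\cdot\min\{\epsilon+D-v,1\}$, where the function $\chi$ is positive, $O(1)$ and $O(1/\delta)$-Lipschitz. By (7), $D$ is $o(1)$-Lipschitz on $J_{3\delta}$. So $\theta$ is $o(\delta)$ and $o(1)$-Lipschitz there. With $\varphi'=\theta(\varphi)$ and $\Phi'=\varphi$, put

$$f_q=r+\varphi(q)g-\varphi'(q)\zeta,\qquad W(s,q)=\Phi(q)-h_{f_q}(s).$$

Suppose $\lambda=\varphi(q)\in J_{2\delta}$, and abbreviate $\theta=\theta(\lambda)$ and $g_0=g(s,a)$. Then $\varphi'=(1+o(1))\theta$ on $[q-B,q+B]$. Consequently

$$\Phi(q-g_0)-\Phi(q)=-\lambda g_0+\tfrac12\theta g_0^2+o(\theta),\qquad f_{q-g_0}-f_q=-\theta g_0\,g+o(\theta).$$

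By (7), $h_{f_{q-g_0}}-h_{f_q}=-\theta g_0w+o(\theta)$.

Let $\Delta_W^0$ be the net reward computed without the projection $[\cdot]_+$. These expansions give $\Delta_W^0=f_q+Ph_{f_q}-h_{f_q}(s)+o(\theta)$. Applying (1) and then (7),

$$\operatorname{val}\Delta^0_W(s,q,\cdot)=\rho_{f_q}+o(\theta)=D(\lambda)-\big(\tfrac12\sigma^2+o(1)\big)\theta.\tag{8}$$

From now on, fix $\mu\in(0,1)$, then a sufficiently small $\delta$, and let $\epsilon\to0$.

**Step 3: the lower bound.** Take $\chi\equiv2(1+\mu)/\sigma^2$, $\varphi(0)=\lambda^\star-\delta$ and $K=\int_{J_\delta}d\lambda/\theta$.

On $[-B,K+B]$ we have $\Phi'\ge\lambda^\star/2$, while $q\mapsto h_{f_q}$ has a Lipschitz constant that vanishes with $\delta$. So $W$ increases in $q$, and $\Delta_W\le\Delta_W^0$. By (8), $\operatorname{val}\Delta_W\le v-(1+\mu/2)\epsilon$ for all $q\in[0,K]$. The others can thus force $v_i(K)<v-\epsilon$, and

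$$K(\epsilon)\ge\frac{\sigma^2I(\epsilon)}{2(1+\mu)}-O(1).$$

**Step 4: the upper bound.** Take $\varphi(0)=0$. Let $\chi$ equal $2(1-\mu)/\sigma^2$ on $J_\delta$, equal a smaller constant $\kappa\le1/(C_0+8\tau\|\zeta\|_\infty)$ outside $J_{2\delta}$, and be linear in between.

If $\lambda\in J_{2\delta}$, the projection is inactive, and (8) gives $\operatorname{val}\Delta_W\ge v-\epsilon$.

Otherwise we use Lemma 2, which applies because $\theta$ is $(1/B)$-Lipschitz. By Lemma 1, our potential differs from the one in Lemma 2 by at most $2\tau\|\zeta\|_\infty\varphi'(q)$. As $\varphi'$ at most triples in one step,

$$\operatorname{val}\Delta_W\ge D(\lambda)-(C_0+8\tau\|\zeta\|_\infty)\,\theta(\lambda)\ge v-\epsilon .$$

Lemma 3 now gives

$$K(\epsilon)\le\int_0^\Lambda\frac{d\lambda}\theta+O(1)=\frac{\sigma^2I(\epsilon)}{2(1-\mu)}+O(1).$$

Since $\mu$ is arbitrary, the first claim follows. If $D''(\lambda^\star)>0$, then $I(\epsilon)\sim\pi\sqrt{2/(D''(\lambda^\star)\epsilon)}$, and inverting gives the second. ∎

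### 4.6 Equilibrium guarantees

*Proof of Corollary 1.* (a) Let agent 1 use Algorithm 1, which is $K$-safe for some $\epsilon=O(K^{-\alpha})$. It earns at least $v-\epsilon$ against every policy. Let agent 2 play the minimizers in (1) at $\lambda^\star\in M$. This holds every feasible reply to at most $v$ in the limit superior. The pair is therefore an $\epsilon$-NE.

Conversely, let $\pi$ be an $\epsilon$-NE with $K$-safe $\pi_1$. Then $V_1(\pi)\ge v-\epsilon$, because $v_1(\infty)=v$. The policy of Proposition 1 is a feasible deviation for agent 2, so $V_2(\pi)\ge-v+K^{-\alpha}/C-\epsilon$. Since $V_1+V_2\le0$, we get $2\epsilon\ge K^{-\alpha}/C$.

(b) Every NE of $\mathcal G_K$ pays agent $i$ at least $v_i(K)$, so the first claim follows from Theorem 1. For the second, follow the deterministic policy until some agent $i$ departs from it, and then use Proposition 1 against that agent.

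Consider a $K$-feasible deviation. On the event that no departure occurs, the average reward tends to $z_i$. Conditional on a first departure at any given time, the limit superior of the expected average is at most $z_i$. Summing over these events, by bounded convergence, shows that the deviation does not gain. ∎

## 5 Examples and Possible Exponents

We first return to the hunters. Label the meadow $1$ and the forest $2$. Let $r_1=-\mathbf 1\{a=(1,1)\}$, $c=-\mathbf 1\{a=(2,2)\}$ and $b=-\beta^2$, with $0<\beta<1$. The meadow is a safe action.

For $\lambda>0$, the unique optimal pair in (1) has each hunter enter the forest with probability $1/(1+\lambda)$. Therefore

$$D(\lambda)=\beta^2\lambda-\frac{\lambda}{1+\lambda},\qquad\lambda^\star=\frac1\beta-1,\qquad D''(\lambda^\star)=2\beta^3,\qquad\sigma^2=\beta^2(1-\beta^2).$$

Theorem 2 answers the opening question:

$$v_1(K)=-(1-\beta)^2-\frac{\pi^2\beta(1-\beta^2)^2}{4K^2}+o(K^{-2}).$$

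The bound in Theorem 3(a) is thus attained on a whole interval of thresholds, in a $2\times2$ game with no chance moves.

*Proof of Theorem 3.* (a) The thresholds compatible with Assumption 2 form an open convex set. On it, $v(b)=\min_\lambda D_b(\lambda)$ is finite and concave, because $D_b(\lambda)=D_0(\lambda)-\lambda\cdot b$. By Alexandrov's theorem, a finite concave function has a second-order Taylor expansion almost everywhere.

At such a point $b$, every $\lambda^\star\in M$ equals $-\nabla v(b)$, so $M$ is a singleton. For $b'$ near $b$,

$$D_b(\lambda)\ge v(b')+\lambda\cdot(b'-b)\ge v(b)+(\lambda-\lambda^\star)\cdot(b'-b)-C\|b'-b\|^2 .$$

Taking $b'-b=(\lambda-\lambda^\star)/(2C)$ for $\lambda$ near $\lambda^\star$ gives $p\le2$.

(b) Each value in (1) is attained at a pure joint action. So $D(\lambda)$ is the average Lagrangian reward of one of finitely many deterministic stationary policies. Being continuous, $D$ is piecewise affine. If its minimizers are isolated, it grows linearly away from them.

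(c) Fix integers $n>k\ge1$. Agent $i$ faces $n$ agents with actions $y_l\in\{0,1\}$. The state is drawn independently and uniformly from $\{\pm\frac12\}$ at each step. The actions of agent $i$ give the following pairs $(r,\,g-s)$:

$$(y_1\cdots y_n,\,0),\qquad(-1-y_1\cdots y_k,\,1),\qquad(1,\,-1),\qquad(y_l-y_{l'},\,0)\ \text{ for }l\ne l'.$$

The second action is safe. Assumption 3 holds because $g$ never vanishes and a state can repeat any number of times. By independence,

$$D(1+x)=\min_{y\in[0,1]^n}\max\Big\{y_1\cdots y_n,\ \ x-y_1\cdots y_k,\ \ -x,\ \ \max_{l,l'}|y_l-y_{l'}|\Big\}.$$

This is nonnegative, vanishes only at $x=0$, and equals $|x|$ for $x<0$.

For small $x>0$, the choice $y_l=x^{1/k}$ gives $D(1+x)\le x^{n/k}$. A minimizer therefore has $y_1\cdots y_k\ge x/2$. All its coordinates are then at least $(x/2)^{1/k}-x^{n/k}\ge(x/4)^{1/k}$, so $D(1+x)\ge(x/4)^{n/k}$.

Thus $p=n/k$, and $\alpha=n/(n-k)$ ranges over all rationals greater than one. Deleting the first action makes $D$ vanish on $[1,2]$, which gives $\alpha=1$. Theorem 1(b) completes the proof. ∎

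## 6 Conclusion

The lower envelope of an agent's generalized duals determines both what the agent can secure under average constraints and what a hard cap on violation costs. Its minimum gives the first quantity, and its growth near the minimum gives the second. The optimal rate is attained by a multiplier whose step size is proportional to the dual gap plus the target loss. For almost every threshold, debt $O(\epsilon^{-1/2})$ then suffices for loss $\epsilon$. Our method assumes a known, recurrent model, and the exact constant for several constraints remains open.
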